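# Depth-Free Network Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on the average direct treatment effect on the treated (ADET) in a network usually begins by limiting how far interference travels. We show that this step can be dropped, almost up to the diameter of the network, when interference acts through the numbers of treated nodes at each distance. The interference functions may be node-specific and discontinuous, and they need not decay. For every network and every depth, we bound the variance of the doubly robust estimator in terms of computable canonical correlations. When these are at most 1/2 and the propensity scores are equal, interference at most doubles the variance, and the constant two is exact. Under a branching condition we prove asymptotic normality and give a consistent variance estimator, allowing unequal propensity scores. For Erdős–Rényi and stochastic block networks of diameter $D$, the variance bound holds at every depth up to $D-2$ once the mean degree grows faster than $\log n$. Normality holds in the same range once the mean degree outgrows every power of $\log n$. At depth $D$ no estimator is uniformly consistent, and $D-2$ cannot be improved in general.

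*Keywords:* Network interference; Average direct treatment effect on the treated; Unknown neighborhood size; Canonical correlation; Confidence intervals

## 1 Introduction

A treatment given to one member of a network can change the outcomes of members several links away. The analyst rarely knows how many links. The choice matters because neighborhoods in a small-world network grow exponentially, so that after a few steps each outcome depends on a large part of the experiment.

Existing theory controls this dependence in several ways. Sävje et al. (2021) allow interference of arbitrary form, at a rate that deteriorates as the neighborhoods grow. Chin (2018) proves normality when the dependency degree is $o(n^{1/4})$. Leung (2022) lets interference reach any distance, provided that it decays quickly relative to neighborhood growth. Root-$n$ theory for large neighborhoods is available when one-hop interference is a smooth function of the treated fraction (Li and Wager, 2022; Park and Wager, 2026), or when each neighbor has influence of the order of the reciprocal degree (Yu et al., 2026). These last three papers study the design-averaged direct effect. In their models, the spillover received by a node concentrates around its mean as the degree grows.

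Our starting point is the work of Du et al. (2024), which builds on Belloni et al. (2022). Both papers treat the neighborhood size as unknown and learn the interference function by matching nodes with the same local pattern. Their leading pattern is the vector of treated counts, or proportions, at successive distances. The ADET intervals of Du et al. need an upper bound on the neighborhood size, and an untreated match for every treated node at that depth. Both requirements are demanding. Without further restrictions, an exposure mapping admits no uniformly consistent specification test (Gao et al., 2026). Moreover, with mean degree $\lambda$ there are roughly $\lambda^{K(K+1)/4}$ typical count patterns of depth $K$. Exact matches therefore run out at a depth of the order of the square root of the diameter.

We show that, for the count mapping, inference on the ADET requires learning neither the neighborhood size nor the interference function. The main tool is a variance inequality valid on every network (Theorem 1). It controls the worst case over all nonlinear interference functions by the linear correlations between count vectors, and the depth enters only through these correlations. We then construct asymptotically exact intervals of width $O(n^{-1/2})$ under a deterministic condition on the network (Theorem 2). Finally, we locate to within one hop the depth at which inference on a random network becomes impossible (Theorems 3 and 4). To our knowledge, these are the first root-$n$ guarantees on such networks at diverging depth that use neither decay nor smoothness.

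Section 2 sets out the model. Section 3 gives the variance inequality and the confidence intervals. Section 4 determines how large the neighborhood size can be, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Model setting under count interference

### 2.1 Model assumptions

Let $G$ be an undirected graph on $[n]$, with graph distance $d(i,j)$ and diameter $D$. Fix a horizon $K\ge1$, which may grow with $n$. Given treatments $Z_1,\dots,Z_n$, define the shells and counts of node $i$ by
$$
L_{i,l}=\{x:d(i,x)=l\},\qquad M_{i,l}=\sum_{x\in L_{i,l}}Z_x,\qquad M_i=(M_{i,1},\dots,M_{i,K}).
$$
The constants $c_0\in(0,1/2)$ and $C_0,C_1,C_2\ge1$ below do not depend on $n$.

**Assumption 1 (Design).** The $Z_i$ are independent Bernoulli variables with known means $p_i\in[c_0,1-c_0]$.

**Assumption 2 (Count interference).** The outcomes are
$$
Y_i=Z_i\tau_i+f_i(M_i)+\epsilon_i,
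$$
where the $f_i$ are unknown functions with $|f_i|\le C_0$. The errors are independent of each other and of the treatments, with $\mathbb E\epsilon_i=0$, $\mathbb E\epsilon_i^2\ge c_0$ and $\mathbb E\epsilon_i^4\le C_0$.

The direct effects $\tau_i$ are unrestricted and may depend on the treatments of other nodes. With $n_1=\sum_iZ_i$, the ADET is $\tau=n_1^{-1}\sum_iZ_i\tau_i$. On the exponentially unlikely event $n_1=0$, all intervals are taken to be the real line.

Since $f_i$ may ignore any of its arguments, the true neighborhood size can be any number up to $K$. It may vary with the node and with the assignment. Proportions and rounded counts are functions of $M_i$, so the model includes the mappings in the numerical studies of Du et al. (2024). It also includes $f_i=\mathbf 1\{M_{i,K}>\mathbb EM_{i,K}\}$, a discontinuous spillover coming entirely from the most distant shell.

Unless stated otherwise, probabilities refer to the treatments and errors, with $G$ fixed. Du et al. also condition on the treatments. That is not possible here, because for a fixed assignment $Z_i\tau_i$ can be absorbed into a node-specific $f_i$.

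### 2.2 The doubly robust estimator

For working functions $h_i$, the doubly robust estimator (Robins et al., 1994; Du et al., 2024) is
$$
\hat\tau(h)=\frac1{n_1}\sum_{i=1}^n\frac{Z_i-p_i}{1-p_i}\{Y_i-h_i(M_i)\}.
$$
The choice $h=0$ is allowed. Put
$$
\sigma_i=\sqrt{p_i(1-p_i)},\qquad s_i=\frac{Z_i-p_i}{\sigma_i},\qquad \omega_i=\frac{\sigma_i}{1-p_i},\qquad g_i=\omega_i(f_i-h_i).
$$
We also write $g_i$ for $g_i(M_i)$. Then
$$
n_1\{\hat\tau(h)-\tau\}=T:=\sum_is_i(g_i+\omega_i\epsilon_i).\tag{1}
$$
For nonrandom $h$ we have $\mathbb ET=0$, because $M_i$ does not involve $Z_i$. Define
$$
V=\mathbb ET^2,\qquad V_0=\sum_i\mathbb E(g_i+\omega_i\epsilon_i)^2.
$$
Thus $V_0$ is the variance obtained by treating the summands in (1) as uncorrelated. For unrestricted $K$-hop interference, $V/V_0$ can grow exponentially in $K$.

**Example 1.** Let $p_i=1/2$, omit the errors, and let $B$ be a ball of radius $\lfloor K/2\rfloor$. Take $g_i=\prod_{x\in B\setminus\{i\}}s_x$ for $i\in B$, and $g_i=0$ otherwise. Each $g_i$ depends only on treatments within distance $K$ of $i$. Yet $T=|B|\prod_{x\in B}s_x$, so $V/V_0=|B|$.

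## 3 Inference on the ADET

### 3.1 Understanding the role of depth

We first take $p_i=p$ for all $i$. For $i\ne j$, let $\rho_{ij}$ be the operator norm of the $K\times K$ matrix with entries
$$
\frac{|L_{i,l}\cap L_{j,l'}|}{\sqrt{|L_{i,l}\setminus\{j\}|\,|L_{j,l'}\setminus\{i\}|}},\qquad l,l'\in[K],\tag{2}
$$
where $0/0=0$. This is the largest canonical correlation between $M_i$ and $M_j$ given $(Z_i,Z_j)$, and it depends on the network alone. With $0^0=1$, set
$$
\rho=\max_{1\le d(i,j)\le K}\rho_{ij},\qquad
\kappa=\max_{i,l}\ \max_{0\le m\le n-2}\ \frac{m+1}{|L_{i,l}|}\sum_{j\in L_{i,l}}\rho_{ij}^m,
$$
where $(i,l)$ ranges over the nonempty shells with $l\in[K]$.

**Theorem 1.** *Let $G$ have at least one edge, and let the treatments be i.i.d. Bernoulli$(p)$. For every $K$ and all real-valued functions $f_i,h_i$ of the counts,*
$$
|V-V_0|\le\kappa\sum_i\operatorname{Var}(g_i).
$$
*If $\rho<1$, then $\kappa\le1/(1-\rho)$. If $\rho\le1/2$, then $\kappa=1$, and the supremum of $V/V_0$ over all such functions equals $2$.*

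When $\rho\le1/2$, the worst case at depth $K$ is therefore the same as at depth one. For spillovers that are linear in the treatments, a factor of two follows directly from the Cauchy–Schwarz inequality; see Lu et al. (2024) for inference in linear models. The content of Theorem 1 is that interactions of all orders, across all shells, cost nothing more.

The theorem gives a finite-sample interval. If $V_0\le nB^2$ for a known $B$, Chebyshev's inequality shows that
$$
\hat\tau(h)\pm n_1^{-1}B\sqrt{(1+\kappa)n/\alpha}\tag{3}
$$
covers $\tau$ with probability at least $1-\alpha$. The next result shows that $\rho$ is small when shells grow quickly and shells of equal radius overlap little.

**Proposition 1.** *Suppose that, for some $\lambda\ge2C_1$,*
$$
C_1^{-1}\lambda^l\le|L_{i,l}|\le C_1\lambda^l\qquad\text{for all }i\in[n],\ l\in[K].\tag{4}
$$
*Suppose also that $|L_{i,l}\cap L_{j,l}|\le\eta|L_{i,l}|$ for all $i\ne j$ and $l\in[K]$. Then $\rho\le C(\eta+\lambda^{-1/2})$, where $C$ depends only on $C_1$.*

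### 3.2 The general depth-free inference framework

We now allow unequal propensity scores and seek exact asymptotic coverage. For $i\ne j$, let
$$
F_l(i,j)=\{x\in L_{i,l}:\ d(j,x)\le K,\ \ d(j,x)<d(j,i)+l\}.
$$
These are the members of a shell of $i$ that $j$ reaches within the horizon by a route shorter than any route through $i$.

**Assumption 3 (Branching).** There are $\lambda$ and $\eta\ge\max(1/\lambda,\lambda^K/n)$ such that (4) holds and $|F_l(i,j)|\le\eta|L_{i,l}|$ for all $i\ne j$ and $l\in[K]$. Moreover, $K^a\eta\to0$ for every fixed $a$.

For bounded $K$, the last requirement is just $\eta\to0$. Precision can be improved with a working regression, such as matching on finitely many shallow patterns. The regression need not be correct.

**Assumption 4 (Working model).** The known feature vectors $\phi_i=\phi_i(M_i)$ have fixed dimension and entries bounded by $C_0$. The smallest eigenvalue of $n^{-1}\sum_i\mathbb E\phi_i\phi_i^T$ is at least $c_0$.

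Let $\hat\beta$ be the least-squares coefficient of $Y_i$ on $\phi_i$ among untreated nodes. Its population version is
$$
\beta^*=\Big\{\sum_i(1-p_i)\mathbb E\phi_i\phi_i^T\Big\}^{-1}\sum_i(1-p_i)\mathbb E\phi_if_i .
$$
Write $\hat\tau=\hat\tau(\phi^T\hat\beta)$, and evaluate $V$ and $V_0$ at $h_i=\phi_i^T\beta^*$. With $\hat r_i=\omega_i(Y_i-\phi_i^T\hat\beta)$, define
$$
\hat V_0=\sum_i\frac{1-Z_i}{1-p_i}\hat r_i^2,\qquad
\hat b_{i,l}=\frac{1-Z_i}{1-p_i}\,\hat r_i\,\frac{M_{i,l}-\mathbb EM_{i,l}}{\operatorname{Var}(M_{i,l})},
$$
$$
\hat V=\hat V_0+\sum_{l=1}^K\sum_{i=1}^n\sum_{j\in L_{i,l}}\sigma_i\sigma_j\hat b_{i,l}\hat b_{j,l}.
$$
Only untreated outcomes enter $\hat V$, so heterogeneity of the $\tau_i$ does not make it conservative.

**Theorem 2.** *Under Assumptions 1–4, we have $V\asymp n$, $V\le2V_0+o(n)$, and*
$$
\frac{n_1(\hat\tau-\tau)}{\sqrt V}\xrightarrow{d}N(0,1),\qquad \frac{\hat V}{V}\xrightarrow{p}1,\qquad\frac{\hat V_0}{V_0}\xrightarrow{p}1 .
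$$
*Hence, with $z_{1-\alpha/2}$ the standard normal quantile, the interval*
$$
\hat\tau\pm z_{1-\alpha/2}\,n_1^{-1}\max(\hat V,0)^{1/2}\tag{5}
$$
*has width $O_p(n^{-1/2})$ and coverage tending to $1-\alpha$. The convergence is uniform over all models satisfying Assumption 2.*

Two consequences are useful in practice. First, replacing $\hat V$ by $2\hat V_0$ gives a conservative interval that does not use $K$ at all. Second, if the working model is correct, then $g_i=0$ and $V=\sum_i\omega_i^2\mathbb E\epsilon_i^2$. This is the variance obtained when the true $f_i$ are plugged into the estimator. Protection against deep interference thus has no first-order cost when a shallow working model is right.

## 4 The largest admissible neighborhood size

Let the edges of $G$ be independent, with probabilities $\Theta_{xy}$ satisfying
$$
\max_{x\ne y}\Theta_{xy}\le C_2\min_{x\ne y}\Theta_{xy}.
$$
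This includes Erdős–Rényi graphs, as well as block models and sparse graphon models whose kernels are bounded above and away from zero. Put $\Theta_{xx}=0$, and let $\lambda$ be the largest eigenvalue of $\Theta$. It has the order of the mean degree.

**Theorem 3.** *Suppose that $\lambda/\log n\to\infty$ and that Assumptions 1 and 2 hold. On a set of networks of probability tending to one, the following statements hold simultaneously for all $1\le K\le D-2$.*

*(a) We have $\rho=o(1)$. Consequently, $V\le2V_0$ under equal propensity scores. Under unequal scores, $V\le V_0/(2c_0^2)+o(1)$ for uniformly bounded $h_i$.*

*(b) If $\log\lambda/\log\log n\to\infty$, then Assumption 3 holds, so Theorem 2 applies to any working model satisfying Assumption 4.*

*If $\lambda=n^{1/a}$ for a fixed noninteger $a>1$, both statements extend to $K=D-1$.*

The interference functions may be chosen after the network is drawn. The horizon $K=D-2$ is read off the network, so no neighborhood size has to be selected from the outcomes.

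The variance bound also holds for bounded degrees, with neighborhoods that contain a positive fraction of all nodes.

**Proposition 2.** *There is an absolute constant $\lambda_0$ with the following property. For a fixed integer $\lambda\ge\lambda_0$, let $G$ be a uniformly random $(\lambda+1)$-regular graph. With probability tending to one, $\rho\le1/2$ for all $K\le\log_\lambda n-1$.*

Some restriction on depth is unavoidable. Let $A$ be the set of nodes that lie within distance $K$ of every other node.

**Theorem 4.** *Suppose that Assumption 1 holds and $|A|\to\infty$. There are two models satisfying Assumption 2 such that every estimator $\tilde\tau$ has*
$$
\mathbb P\{|\tilde\tau-\tau|\ge c_0|A|/(4n)\}\ge1/4-o(1)
$$
*under at least one of them. In particular, uniformly consistent estimation is impossible in the following cases:*

*(a) on any connected network, when $K\ge D$;*

*(b) with probability tending to one on the Erdős–Rényi graph with edge probability $(1.5\log n/n)^{1/2}$, when $K=D-1$.*

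In case (a), each of the two models has a constant direct effect and an interference function common to all nodes. The obstruction is therefore not caused by heterogeneity. On the networks of Theorem 3, depth $D-2$ always permits root-$n$ estimation and depth $D$ never permits uniform consistency. Both behaviors occur at depth $D-1$.

## 5 Discussions

For count interference on branching networks, the ADET can be inferred at the parametric rate far beyond the depth at which matching stops working. The reason is that count vectors of distinct nodes are weakly correlated even when their neighborhoods overlap. The dependence is weaker still for nonlinear functions of the counts.

The results have limits. They use independent treatments with known propensity scores, and Example 1 shows that the count structure cannot simply be removed. For bounded degrees we obtain interval (3), but not a normal approximation. Networks with slowly growing shells, such as lattices, are covered by Theorem 1, but their $\kappa$ may grow with $K$. Normality at bounded degree and sharp rates on spatial networks remain open.

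## References

Belloni, A., Fang, F., and Volfovsky, A. (2022). Neighborhood adaptive estimators for causal inference under network interference. arXiv:2212.03683.

Bollobás, B. (2001). *Random Graphs*, 2nd edition. Cambridge University Press.

Chin, A. (2018). Central limit theorems via Stein's method for randomized experiments under interference. arXiv:1804.03105.

Dembo, A., Kagan, A., and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli*, 7:343–350.

Du, W., Ding, R., Fan, Y., and Lv, J. (2024). HNCI: High-dimensional network causal inference. arXiv:2412.18568.

Gao, C., Harshaw, C., Sävje, F., and Wang, Y. (2026). On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726.

Leung, M. P. (2022). Causal inference under approximate neighborhood interference. *Econometrica*, 90:267–293.

Li, S. and Wager, S. (2022). Random graph asymptotics for treatment effect estimation under network interference. *The Annals of Statistics*, 50:2334–2358.

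Liggett, T. M. (1985). *Interacting Particle Systems*. Springer.

Lu, X., Li, H., and Liu, H. (2024). Estimation and inference of average treatment effects under heterogeneous additive treatment effect model. arXiv preprint.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Park, B. and Wager, S. (2026). Treatment effect estimation under convergent network interference. arXiv:2603.25032.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89:846–866.

Röllin, A. and Ross, N. (2015). Local limit theorems via Landau–Kolmogorov inequalities. *Bernoulli*, 21:851–880.

Sävje, F., Aronow, P., and Hudgens, M. (2021). Average treatment effects in the presence of unknown interference. *The Annals of Statistics*, 49:673–701.

Yu, H., Zhao, A., and Liu, H. (2026). Unbiased treatment effect estimation under network interference via neighborhood-excluded cross-fitting. arXiv:2609.23284.

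---

# Supplementary Material

Section A proves the main results, and Section B proves the two key lemmas. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$, $K$, $\lambda$ or the particular functions.

## A Proofs of Theorems 1–4 and Propositions 1–2

### A.1 Proof of Theorem 1

Let $\mathcal A$ be a family of disjoint nonempty subsets, called blocks, of a finite set $\Omega$. Call a function $u$ on the $m$-element subsets of $\Omega$ *$\mathcal A$-symmetric* if $u(S)=0$ unless $S\subseteq\bigcup\mathcal A$, and $u(S)$ otherwise depends only on $(|S\cap A|)_{A\in\mathcal A}$.

**Lemma 1.** *Let $\mathcal A,\mathcal B$ be two such families, and let $\varrho$ be the operator norm of the matrix $(|A\cap B|/\sqrt{|A||B|})_{A\in\mathcal A,B\in\mathcal B}$. If $u$ is $\mathcal A$-symmetric and $v$ is $\mathcal B$-symmetric, then*
$$
|\langle u,v\rangle|\le\varrho^m\|u\|_2\|v\|_2 .
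$$

The products $\chi_S=\prod_{x\in S}s_x$ form an orthonormal basis (O'Donnell, 2014, Chapter 8). Write $g_i=\sum_S\hat g_i(S)\chi_S$. The coefficient $\hat g_i(S)$ vanishes unless $S\subseteq\bigcup_{l\in[K]}L_{i,l}$, and in particular when $i\in S$. Since the treatments are i.i.d., it is unchanged by permutations within the shells of $i$.

We have $s_ig_i=\sum_{S\not\ni i}\hat g_i(S)\chi_{S\cup\{i\}}$. The errors contribute no cross terms, so
$$
V-V_0=\sum_{i\ne j}\mathbb E(s_ig_is_jg_j)=\sum_{i\ne j}\sum_{m=0}^{n-2}\langle u^m_{ij},u^m_{ji}\rangle,
$$
where $u^m_{ij}(S)=\hat g_i(S\cup\{j\})$ for $m$-element sets $S\subseteq[n]\setminus\{i,j\}$.

The function $u_{ij}^m$ vanishes if $d(i,j)>K$. Otherwise it is symmetric with respect to the blocks $L_{i,l}\setminus\{j\}$. Lemma 1, the inequality $2ab\le a^2+b^2$ and the identity $\rho_{ij}=\rho_{ji}$ give
$$
|V-V_0|\le\sum_i\sum_m\sum_{l=1}^K\sum_{j\in L_{i,l}}\rho_{ij}^m\|u_{ij}^m\|_2^2 .
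$$
The quantity $\|u_{ij}^m\|_2^2=\sum_{|S|=m+1,\,S\ni j}\hat g_i(S)^2$ is constant over $j\in L_{i,l}$. By the definition of $\kappa$, the right side is therefore at most
$$
\kappa\sum_i\sum_m\frac1{m+1}\sum_{j\ne i}\|u_{ij}^m\|_2^2=\kappa\sum_i\sum_{S\ne\emptyset}\hat g_i(S)^2=\kappa\sum_i\operatorname{Var}(g_i).
$$

The claims about $\kappa$ follow from $(m+1)\rho^m\le\sum_{k=0}^m\rho^k$ and from $(m+1)2^{-m}\le1$, with equality at $m=0$.

For sharpness, take $g_i=t\sum_{j\in L_{i,1}}s_j$. If $G$ has $e$ edges, then $\sum_i\mathbb Eg_i^2=2t^2e$ and $\mathbb E(\sum_is_ig_i)^2=4t^2e$. Hence $V/V_0\to2$ as $t\to\infty$. ∎

The argument does not use the fact that the blocks are distance shells. It applies unchanged when the nodes and all shells are restricted to a subset of $[n]$.

### A.2 Proof of Theorem 2

We argue along an arbitrary sequence of admissible models, which gives uniformity. Throughout, $n$ is large enough.

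For $I\subseteq[n]$, consider arrays in $\mathbb Z^{I\times[K]}$, with unit vectors $e_\gamma$ for $\gamma=(i,l)$. Define
$$
\nabla_v\Phi(x)=\Phi(x+v)-\Phi(x),\qquad\nabla_\gamma=\nabla_{e_\gamma},\qquad w_{(i,l)}=\lambda^{-l/2}.
$$
Let $X_{i,l}=\sum_{x\in L_{i,l}\setminus I}Z_x$. Let $X'$ have independent entries, with $X'_{i,l}$ distributed as $M_{i,l}$. Since the shells of one node are disjoint, row $i$ of $X'$ has the law of $M_i$.

**Lemma 2.** *Suppose that Assumptions 1 and 3 hold, and fix integers $r\ge1$ and $q\ge0$. Let $|I|\le r$ and $|\Phi|\le1$. Put $\Delta=\nabla_{\gamma_1}\cdots\nabla_{\gamma_q}$ and $w=w_{\gamma_1}\cdots w_{\gamma_q}$. Then, with constants depending also on $r$ and $q$:*

*(a) $|\mathbb E\Delta\Phi(X)|+|\mathbb E\Delta\Phi(X')|\le Cw$;*

*(b) $|\mathbb E\Delta\Phi(X+y)-\mathbb E\Delta\Phi(X')|\le CK\eta^{1/(2q+4)}w$ for every integer array $y$ with $\|y\|_1\le r^2$.*

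We also use a standard bound. If $N$ is a sum of $m\ge q$ of the treatments, its unit differences satisfy
$$
|\mathbb E\nabla^q\psi(N)|\le C_qm^{-q/2}\|\psi\|_\infty.\tag{A.1}
$$
Indeed, the mass function of $N$ is unimodal with maximum $O(m^{-1/2})$, so its first difference has $\ell_1$ norm $O(m^{-1/2})$. For general $q$, split $N$ into $q$ independent sums of comparable length and apply one difference to each.

In Steps 1–4, $h$ is nonrandom and bounded. Each $g_i$ is extended by zero to all of $\mathbb Z^K$.

**Step 1: preliminary bounds.** Let $b_{i,l}=\mathbb E\nabla_lg_i(M_i)$, where $\nabla_l$ is the unit difference in coordinate $l$. By (A.1), $|b_{i,l}|\le C\lambda^{-l/2}$.

For $x\in L_{i,l}$, let $M_i^{-x}$ omit $Z_x$ from the count. Then
$$
\mathbb E(s_xg_i)=\sigma_x\mathbb E\nabla_lg_i(M_i^{-x}),\qquad
b_{i,l}=\mathbb E\nabla_lg_i(M_i^{-x})+p_x\mathbb E\nabla_l^2g_i(M_i^{-x}).
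$$
Applying (A.1) with $q=2$ gives
$$
\mathbb E(s_xg_i)=\sigma_xb_{i,l}+O(\lambda^{-l}).\tag{A.2}
$$

Define $\Gamma_{ii}=\mathbb Eg_i^2$ and $\Gamma_{ij}=\sigma_i\sigma_jb_{i,l}b_{j,l}$ when $d(i,j)=l\in[K]$. Put $\Gamma_{ij}=0$ otherwise, and let $\bar\Gamma=n^{-1}\sum_{i,j}\Gamma_{ij}$. By (A.2) and Bessel's inequality,
$$
\sum_l\sum_{j\in L_{i,l}}\sigma_j^2b_{i,l}^2\le\operatorname{Var}(g_i)+C\lambda^{-1/2}.
$$
Since $2|\Gamma_{ij}|\le\sigma_j^2b_{i,l}^2+\sigma_i^2b_{j,l}^2$, we obtain
$$
\sum_{i\ne j}|\Gamma_{ij}|\le\sum_i\operatorname{Var}(g_i)+o(n),\qquad\bar\Gamma=O(1).\tag{A.3}
$$

Next take $I=\{i,j\}$, condition on $(Z_i,Z_j)$, and apply Lemma 2(b) with $q=0$. It shows that the joint law of $(Z_i,M_i)$ and $(Z_j,M_j)$ is within $CK\eta^{1/4}$ of the product of its marginals in total variation.

Let $\xi_i$ be functions of $(Z_i,M_i,\epsilon_i)$ with bounded second moments, such that $\mathbb E(\xi_i\mid Z)$ has bounded fourth moment. Integrating out the errors and applying the Cauchy–Schwarz inequality to the difference of the two laws yields
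$$
|\operatorname{Cov}(\xi_i,\xi_j)|\le CK^{1/2}\eta^{1/8}\qquad(i\ne j).\tag{A.4}
$$

**Step 2: moments.** Put $S=n^{-1/2}\sum_is_ig_i$. We claim that, for each fixed $r\ge1$,
$$
\mathbb ES^r=\begin{cases}(r-1)!!\,\bar\Gamma^{r/2}+o(1),&r\text{ even},\\ o(1),&r\text{ odd}.\end{cases}\tag{A.5}
$$

Expand $S^r$ over tuples $(i_1,\dots,i_r)$. For a given tuple, let $I$ be its set of values, $m_i$ the multiplicity of $i$, and $J=\{i\in I:m_i=1\}$. The array $(M_i)_{i\in I}$ equals $X+\sum_{i\in I}Z_iv_i$, where
$$
v_i=\sum_{j\in I:\,1\le d(i,j)\le K}e_{(j,d(i,j))}.
$$
Here $X$ is independent of $(Z_i)_{i\in I}$.

Put $\Phi(x)=\prod_{i\in I}g_i(x_{i,\cdot})^{m_i}$. For $i\in J$, averaging over $Z_i$ against $s_i$ applies the operator $\sigma_i\nabla_{v_i}$. Telescope each $\nabla_{v_i}$ into translated unit differences. Then $\mathbb E\prod_{k=1}^rs_{i_k}g_{i_k}$ becomes a sum, over maps $\pi:J\to I$ with $1\le d(i,\pi(i))\le K$, of the terms
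$$
\Big(\prod_{i\in J}\sigma_i\Big)\mathbb E\Big[\prod_{i\in I\setminus J}s_i^{m_i}\ \Delta_\pi\Phi(X+y)\Big],\qquad
\Delta_\pi=\prod_{i\in J}\nabla_{(\pi(i),\,d(i,\pi(i)))}.\tag{A.6}
$$
The shift $y$ satisfies $\|y\|_1\le r^2$, and it is random only through $(Z_i)_{i\in I\setminus J}$.

Define the symmetric matrix
$$
W_{ij}=n^{-1/2}\lambda^{-d(i,j)/2}\mathbf 1\{1\le d(i,j)\le K\}.
$$
By (4), its row sums are at most $C\sqrt{\lambda^K/n}\le C\sqrt\eta$, and $\sum_{i,j}W_{ij}^2\le CK$. By Lemma 2(a), $n^{-r/2}$ times the absolute value of (A.6) is at most
$$
C\prod_{i\in I\setminus J}n^{-m_i/2}\prod_{i\in J}W_{i\pi(i)}.\tag{A.7}
$$

Group the terms by *type*, meaning the pattern of equalities in the tuple together with the directed graph $i\to\pi(i)$ on its classes. The number of types depends only on $r$. For a fixed type, sum (A.7) over all node labels, dropping the requirement that they be distinct. The sum factors over the components of the directed graph, which are of two kinds.

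- A tree with $a\ge0$ arcs, directed toward a root of multiplicity $m\ge2$. Summing out the leaves successively bounds its contribution by $Cn^{1-m/2}\eta^{a/2}$.
- A component with $a\ge2$ arcs and one cycle, of length $k\ge2$. Since $\operatorname{tr}W^k\le\|W\|_{\rm op}^{k-2}\sum_{i,j}W_{ij}^2$, its contribution is at most $CK\eta^{(a-2)/2}$.

Call a type *paired* if each component is either an isolated index of multiplicity two or a cycle on exactly two indices. As $1/n\le\eta$, every other type contributes $O(K^{r/2}\sqrt\eta)=o(1)$. There are no paired types for odd $r$.

For a paired type, use Lemma 2(b) to replace $X+y$ by an independent $X'$ in (A.6). The total error is $O(K^{r/2+1}\eta^{1/(2r+4)})=o(1)$. The rows of $X'$ are independent, and each $g_i$ with $i\in J$ receives exactly one difference. The resulting term is therefore a product, with a factor $\Gamma_{ii}$ for each doubled index and a factor $\Gamma_{ij}$ for each two-cycle.

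Consequently, up to $o(1)$, the moment $\mathbb ES^r$ is the sum over the $(r-1)!!$ pairings of $[r]$ of
$$
n^{-r/2}\sum_{i_1,\dots,i_r}\ \prod_{\text{pairs }\{k,k'\}}\Gamma_{i_ki_{k'}},
$$
where different pairs must use disjoint sets of nodes. Since $\sum_j|\Gamma_{ij}|\le CK$, removing this restriction changes the sum by $O(K^{r/2}/n)=o(1)$. This proves (A.5).

**Step 3: normality.** Taking $r=2$ in (A.5) gives
$$
V=n\bar\Gamma+\sum_i\omega_i^2\mathbb E\epsilon_i^2+o(n)=V_0+\sum_{i\ne j}\Gamma_{ij}+o(n).\tag{A.8}
$$
With (A.3), this shows $V\le2V_0+o(n)=O(n)$. Also $V\ge\sum_i\omega_i^2\mathbb E\epsilon_i^2\ge cn$, and the same lower bound holds for $V_0$.

Pass to a subsequence on which $\bar\Gamma\to a_1$ and $n^{-1}\sum_i\omega_i^2\mathbb E\epsilon_i^2\to a_2>0$. By the method of moments, $S\xrightarrow{d}N(0,a_1)$. Given $Z$, the sum $n^{-1/2}\sum_is_i\omega_i\epsilon_i$ satisfies Lyapunov's condition, and its variance tends to $a_2$ in probability. Its conditional characteristic function thus tends in probability to that of $N(0,a_2)$.

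Since $S$ is a function of $Z$, we obtain $T/\sqrt n\xrightarrow{d}N(0,a_1+a_2)$. Every subsequence has such a further subsequence, so $T/\sqrt V\xrightarrow{d}N(0,1)$.

**Step 4: variance estimation.** Let $\tilde V_0,\tilde b_{i,l},\tilde V$ be the estimators computed with the nonrandom $h$. We have $\mathbb E\tilde V_0=V_0$, and (A.4) gives $\tilde V_0=V_0+o_p(n)$. By (A.2),
$$
\mathbb E\tilde b_{i,l}=\frac{\sum_{x\in L_{i,l}}\sigma_x\mathbb E(s_xg_i)}{\sum_{x\in L_{i,l}}\sigma_x^2}=b_{i,l}+O(\lambda^{-l}).
$$

Let $\xi_l$ be the vector with entries $\lambda^{l/2}\sigma_i\tilde b_{i,l}$. These entries have bounded fourth moments. Put $\mu_l=\mathbb E\xi_l$ and $H_l=(\lambda^{-l}\mathbf 1\{d(i,j)=l\})_{i,j}$. Then
$$
\tilde V-\tilde V_0=\sum_l\xi_l^TH_l\xi_l,\qquad
\sum_l\mu_l^TH_l\mu_l=\sum_{i\ne j}\Gamma_{ij}+O(n\lambda^{-1/2}).
$$
By (4) and (A.4),
$$
\mathbb E\|H_l(\xi_l-\mu_l)\|_2^2\le Cn(\lambda^{-l}+K^{1/2}\eta^{1/8})\le CnK^{1/2}\eta^{1/8}.
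$$
Also $\mathbb E\|\xi_l+\mu_l\|_2^2\le Cn$. Hence
$$
\sum_l\mathbb E|\xi_l^TH_l\xi_l-\mu_l^TH_l\mu_l|
=\sum_l\mathbb E|(\xi_l+\mu_l)^TH_l(\xi_l-\mu_l)|\le CnK^{5/4}\eta^{1/16}=o(n).
$$
Comparison with (A.8) gives $\tilde V=V+o_p(n)$.

**Step 5: the fitted regression.** By (A.4), the empirical normal equations divided by $n$ differ from their expectations by $o_p(1)$. Assumption 4 then gives $\beta^*=O(1)$ and $\hat\beta-\beta^*=o_p(1)$.

Apply (A.3) and (A.5) to each coordinate of $\omega_i\phi_i$. This gives $\sum_is_i\omega_i\phi_i=O_p(\sqrt n)$, and so
$$
n_1\{\hat\tau-\hat\tau(\phi^T\beta^*)\}=-(\hat\beta-\beta^*)^T\sum_is_i\omega_i\phi_i=o_p(\sqrt n).
$$

Finally, $\tilde V/n$ evaluated at $h=\phi^T(\beta^*+u)$ is a polynomial of degree at most two in $u$. By Step 4 it is $O_p(1)$ at each fixed $u$. Its coefficients are fixed linear combinations of finitely many such values, so they are $O_p(1)$ too. Substituting $u=\hat\beta-\beta^*$ gives $\hat V=V+o_p(n)$. The same argument applies to $\hat V_0$. Since $n_1\ge c_0n/2$ with probability tending to one, the claims about (5) follow. ∎

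### A.3 Proof of Theorem 3

Let $\delta\to0$ satisfy $\delta\ge(\log n/\lambda)^{1/2}$, and let $K_1$ be the largest integer with $\lambda^{K_1}\le\delta n$. In Steps 1–3, probabilities refer to $G$. Steps 1 and 2 use the classical breadth-first exploration (Bollobás, 2001, Chapter 10).

**Step 1: shell sizes.** We have $\Theta_{xy}\asymp\lambda/n$ for $x\ne y$. The equation $\Theta u=\lambda u$ then shows that the positive eigenvector $u$ can be scaled to satisfy $1\le u_x\le C$. Write $u(B)=\sum_{x\in B}u_x$.

Reveal the shells of $i$ up to radius $l<K_1$. Suppose inductively that $u(L_{i,m})/(u_i\lambda^m)\in[1/2,2]$ for all $m\le l$. Each unexplored node $y$ joins $L_{i,l+1}$ independently, with probability between $t_y-t_y^2$ and $t_y$, where
$$
t_y=\sum_{x\in L_{i,l}}\Theta_{xy}\le C\lambda^{l+1}/n.
$$
We have $\sum_{y\in[n]}u_yt_y=\lambda u(L_{i,l})$, and only $O(\lambda^l)$ nodes have been explored. Bernstein's inequality gives, except with probability $n^{-5}$,
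$$
u(L_{i,l+1})=\lambda u(L_{i,l})\Big\{1+O\Big(\lambda^{l+1}/n+\sqrt{\log n/\lambda^{l+1}}\Big)\Big\}.
$$
The relative errors sum to $O(\delta)$, which closes the induction. A union bound proves (4) up to depth $K_1$, with $C_1$ depending on $C_2$.

**Step 2: the diameter.** Continue the exploration from radius $K_1$. At least $n/2$ nodes remain. Each joins the next shell with probability at least $1-\exp(-c\lambda^{K_1+1}/n)\ge c\delta$. Thus $|L_{i,K_1+1}|\ge c\delta n$, except with probability $o(1/n)$.

A node that is still unexplored has no neighbor in this shell with probability at most $\exp(-c\delta\lambda)=o(n^{-2})$. Hence $D\le K_1+2$ with probability tending to one.

**Step 3: the sets $F_l(i,j)$.** These sets increase with the horizon, so we may take $K=K_1$. Fix $i\ne j$ and $l\in[K]$. Let $B'_m(y)$ be the ball of radius $m$ about $y$ in the graph $G-i$.

If $x\in F_l(i,j)$, a shortest path from $j$ to $x$ avoids $i$, so $x\in B'_K(j)$. Also $x\in B'_{l-1}(y)$ for some neighbor $y$ of $i$. Therefore
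$$
|F_l(i,j)|\le\sum_{y\ne i}\mathbf 1\{y\in L_{i,1}\}\,a_y,\qquad a_y=|B'_{l-1}(y)\cap B'_K(j)|.
$$

Condition on $G-i$, and suppose that all its balls of radius $m\le K$ have at most $C\lambda^m$ nodes. This event is determined by $G-i$, and it is implied by (4). On it,
$$
a_y\le C\lambda^{l-1},\qquad\sum_ya_y=\sum_{x\in B'_K(j)}|B'_{l-1}(x)|\le C\lambda^{K+l-1}.
$$
The edges at $i$ are independent of $G-i$. Bernstein's inequality gives, except with probability $n^{-5}$,
$$
|F_l(i,j)|\le C(\lambda^{K+l}/n+\lambda^{l-1}\log n)\le C\delta\lambda^l.
$$
After a union bound, the inequalities in Assumption 3 hold for all $K\le K_1$ with $\eta=C\delta$.

**Step 4: consequences.** Take $\delta=(\log n/\lambda)^{1/2}$. Since $L_{i,l}\cap L_{j,l}\subseteq F_l(i,j)$, Proposition 1 gives $\rho=o(1)$. Theorem 1 then proves (a) for equal scores. Since $K_1\le\log n$, the condition in (b) gives $K_1^a\delta\to0$ for every fixed $a$, which proves (b).

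If $\lambda=n^{1/a}$ with $a$ a noninteger, take instead
$$
\delta=\max\{(\log n/\lambda)^{1/2},\ \lambda^{\lfloor a\rfloor}/n\}.
$$
Then $K_1=\lfloor a\rfloor$. An unexplored node has no neighbor in $L_{i,K_1}$ with probability at most $\exp(-c\lambda^{K_1+1}/n)=o(n^{-2})$. Thus $D\le K_1+1$, which proves the last assertion.

**Step 5: unequal scores in (a).** Generate the treatments as follows. Put each node independently in a set $\Omega$ with probability $2c_0$. Nodes in $\Omega$ receive Bernoulli$(1/2)$ treatments. A node $i\notin\Omega$ is treated with probability $(p_i-c_0)/(1-2c_0)$. The resulting treatments have the required law.

Let $t_i=(2Z_i-1)\mathbf 1\{i\in\Omega\}$. Direct calculation gives $\mathbb E(t_i\mid Z)=c_0s_i/\sigma_i$. By Jensen's inequality,
$$
\mathbb E\Big(\sum_is_ig_i\Big)^2\le c_0^{-2}\,\mathbb E\Big(\sum_{i\in\Omega}t_i\sigma_ig_i\Big)^2.
$$

Except with probability $nKe^{-c\lambda}=o(n^{-2})$, every shell satisfies $|L_{i,l}\cap\Omega|\ge c_0|L_{i,l}|+1$. On this event, restricting to $\Omega$ multiplies each entry of (2) by at most $1/c_0$. The restricted correlations are then at most $\rho/c_0\le1/2$.

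Condition on $\Omega$ and on the treatments outside it, and apply Theorem 1 to the restricted shells. On the exceptional event, the squared sum is $O(n^2)$. As $\sigma_i^2\le1/4$, the right side of the last display is at most $(2c_0^2)^{-1}\sum_i\mathbb Eg_i^2+o(1)$. Adding the error variance completes the proof. ∎

### A.4 Proof of Theorem 4

Use the same treatments and errors in the following two models:
$$
\text{(I)}\quad \tau_i=\mathbf 1\{i\in A\},\quad f_i=0;
$$
$$
\text{(II)}\quad \tau_i=0,\quad f_i=\mathbf 1\{i\in A\}\,\mathbf 1\Big\{\sum_{l=1}^KM_{i,l}\text{ is odd}\Big\}.
$$
For $i\in A$ we have $\sum_lM_{i,l}=n_1-Z_i$. When $n_1$ is even, both models therefore give $Y_i=Z_i\mathbf 1\{i\in A\}+\epsilon_i$ for every $i$. This event has probability $\{1+\prod_i(1-2p_i)\}/2\to1/2$.

The two ADETs differ by $n_1^{-1}\sum_{i\in A}Z_i$, which is at least $c_0|A|/(2n)$ with probability tending to one. When both events occur, any estimate is at distance at least $c_0|A|/(4n)$ from one of the two targets. The two error probabilities thus sum to at least $1/2-o(1)$.

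In case (a), $A=[n]$. In case (b), let $\theta$ be the edge probability. We use the classical fact that the diameter equals three with probability tending to one whenever $n\theta^2-2\log n\to-\infty$ and $n^2\theta^3-2\log n\to\infty$ (Bollobás, 2001, Chapter 10). Thus $K=2$. A given node lies outside $A$ with probability at most $n(1-\theta^2)^{n-2}=O(n^{-1/2})$, so $|A|/n\to1$ in probability. ∎

### A.5 Proof of Proposition 1

Every shell has at least two nodes, so deleting one node at most halves it. Entry $(l,l')$ of (2) is therefore at most $2C_1^2\lambda^{-|l-l'|/2}$, and each diagonal entry is at most $2C_1^2\eta$. All row and column sums are at most $C(\eta+\lambda^{-1/2})$, and hence so is the operator norm. ∎

### A.6 Proof of Proposition 2

We use the configuration model. For fixed degree it produces a simple graph with probability bounded away from zero, and conditionally on simplicity it is uniform (Bollobás, 2001, Section 2.4). All constants $C$ in this proof are absolute. Assume $\lambda\ge16$ and $\lambda^K\le n/\lambda$.

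Explore from a set $I$ of one or two nodes. In round $l$, pair one at a time the $o_l$ unpaired half-edges of the nodes at distance $l-1$ from $I$. Let $r_l$ count the pairings that reach an already discovered node, and let $a_l$ count the new nodes. Then
$$
o_1=|I|(\lambda+1),\qquad a_l\ge o_l-2r_l,\qquad o_{l+1}\ge\lambda a_l-r_l\ge\lambda(o_l-3r_l).
$$
It follows that $a_l\ge\lambda^l\big(|I|-3\sum_{m\le l}r_m\lambda^{-m}\big)$.

Round $l$ has at most $3\lambda^l$ pairings, and at most $8\lambda^l\le n/2$ nodes are discovered by its end. Thus $r_l$ is stochastically dominated by a Binomial$(3\lambda^l,16\lambda^l/n)$ variable. Except with probability $O(n^{-3})$, we have $r_l\le5$ if $\lambda^l\le n^{1/4}$, and $r_l\le C(\lambda^{2l}/n+\log n)$ otherwise.

A union bound over $I$ and $l$ gives $\sum_{m\le K}r_m\lambda^{-m}\le C/\lambda$ with probability tending to one. Hence $a_l\ge(|I|-C/\lambda)\lambda^l$.

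Taking $|I|=1$ and using $|L_{i,l}|\le(1+1/\lambda)\lambda^l$ proves (4) with $C_1=2$ for large $\lambda$. For $I=\{i,j\}$, we have $a_l\le|L_{i,l}\cup L_{j,l}|$, so $|L_{i,l}\cap L_{j,l}|\le C\lambda^{l-1}$. Proposition 1 now gives $\rho\le C\lambda^{-1/2}$, which is at most $1/2$ for $\lambda\ge\lambda_0$. ∎

## B Proofs of the key lemmas

### B.1 Proof of Lemma 1

The lemma is a Bernoulli counterpart of the classical fact that Gaussian chaoses of order $m$ have correlation at most the $m$th power of the canonical correlation. The maximal correlation of two partial sums was determined by Dembo et al. (2001). The comparison below is in the spirit of Liggett's comparison between exclusion particles and independent particles (Liggett, 1985, Chapter VIII).

The case $m=0$ is trivial. For $m\ge1$, let $P_m$ and $Q_m$ be the orthogonal projections onto the $\mathcal A$-symmetric and $\mathcal B$-symmetric functions. They average over classes of sets and vanish elsewhere, so their matrices have nonnegative entries. The normalized indicators of the blocks are orthonormal bases for the ranges of $P_1$ and $Q_1$. Hence $\|P_1Q_1\|=\varrho$.

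For $\psi:\Omega\to[0,\infty)$, put $\psi^{[m]}(S)=\prod_{x\in S}\psi(x)$. Maclaurin's inequality states that the average of $\prod_{x\in S}\psi(x)$ over the $k$-element subsets of a block is at most the $k$th power of the average of $\psi$ on that block. Applying it block by block gives the pointwise bounds
$$
P_m\psi^{[m]}\le(P_1\psi)^{[m]},\qquad Q_m\psi^{[m]}\le(Q_1\psi)^{[m]}.
$$

Let $H=P_1Q_1P_1$, which has norm $\varrho^2$. For $t>\varrho^2$, the vector $\psi=\sum_{k\ge0}t^{-k}H^k\mathbf 1$ is strictly positive and satisfies $H\psi\le t\psi$. Using the pointwise bounds three times,
$$
P_mQ_mP_m\psi^{[m]}\le(H\psi)^{[m]}\le t^m\psi^{[m]}.
$$
A nonnegative matrix satisfying this inequality for a strictly positive vector has spectral radius at most $t^m$. Since $P_mQ_mP_m$ is symmetric,
$$
\|P_mQ_m\|^2=\|P_mQ_mP_m\|\le t^m.
$$
Let $t\downarrow\varrho^2$ and use $\langle u,v\rangle=\langle u,P_mQ_mv\rangle$. ∎

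### B.2 Proof of Lemma 2

Write $\|v\|_*=\sum_\gamma w_\gamma|v_\gamma|$. For an integer array $v$, telescoping expresses $\nabla_v$ as a sum of signed translates of unit differences, with $|v_\gamma|$ of them in direction $\gamma$.

**Part (a).** The bound for $X'$ follows from independence and (A.1). For $X$, define the cells
$$
E_{i,l}=L_{i,l}\setminus\bigcup_{j\in I\setminus\{i\}}F_l(i,j),\qquad(i,l)\in I\times[K].
$$
They satisfy $|E_{i,l}|\ge(1-r\eta)|L_{i,l}|\ge c\lambda^l$. They contain no node of $I$, because any $j\in I\cap L_{i,l}$ belongs to $F_l(i,j)$.

Let $x\in E_{i,l}$ and $j\in I\setminus\{i\}$. The triangle inequality and the definition of $F_l(i,j)$ show that $d(j,x)=l+d(i,j)$ if this number is at most $K$, and that $d(j,x)>K$ otherwise. In particular, $i$ is the unique node of $I$ nearest to $x$. The cells are therefore disjoint.

Let $N_\gamma$ be the treated count in $E_\gamma$. The preceding description gives $X=UN+R$, where $R$ is independent of $N$ and
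$$
Ue_{(i,l)}=e_{(i,l)}+\sum_{j\in I\setminus\{i\}:\ l+d(i,j)\le K}e_{(j,\,l+d(i,j))}.
$$
The integer matrix $U-\mathrm{Id}$ strictly increases the shell index, so it is nilpotent and $U^{-1}$ is an integer matrix. The operator norm of $U-\mathrm{Id}$ for $\|\cdot\|_*$ is at most $r\lambda^{-1/2}\le1/2$. Hence $\|U^{-1}e_\gamma\|_*\le2w_\gamma$.

Condition on $R$ and put $\Psi(x)=\Phi(Ux+R)$. Then
$$
\Delta\Phi(X)=\nabla_{U^{-1}e_{\gamma_1}}\cdots\nabla_{U^{-1}e_{\gamma_q}}\Psi(N).
$$
The entries of $N$ are independent. Telescoping and (A.1) bound the absolute value of the expectation by $C\prod_k\|U^{-1}e_{\gamma_k}\|_*\le Cw$.

**Part (b).** We interpolate between a coupling bound and the smoothness bound (a), in the manner of Röllin and Ross (2015).

Construct $X'_\gamma$ by adding to $N_\gamma$ fresh copies of the treatments in $L_\gamma\setminus E_\gamma$, independently for each $\gamma$. This array has the required law. The difference $X_\gamma-X'_\gamma$ has mean at most $r$ in absolute value, and variance at most $r\eta|L_\gamma|$. Since $w_\gamma\le\sqrt\eta$,
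$$
\mathbb E\|X+y-X'\|_*\le CK\sqrt\eta.\tag{A.9}
$$

Let $\theta=\eta^{1/(2q+4)}$ and $k_\gamma=\lceil\theta/w_\gamma\rceil$. Let $\zeta$ be an independent array with independent entries, where $\zeta_\gamma$ is a sum of $q+1$ independent uniform variables on $\{0,\dots,k_\gamma-1\}$. Then $\|\zeta\|_*\le CK\theta$. Put $\bar\Phi(x)=\mathbb E\Phi(x+\zeta)$.

Telescope $\nabla_\zeta$ and apply part (a), with $q+1$ differences, to translates of $\Phi$. This gives
$$
|\mathbb E\Delta(\bar\Phi-\Phi)(X+y)|+|\mathbb E\Delta(\bar\Phi-\Phi)(X')|\le CK\theta w.\tag{A.10}
$$

The first difference of the uniform mass function on $k_\gamma$ consecutive integers has $\ell_1$ norm $2/k_\gamma\le2w_\gamma/\theta$. Assigning each difference to its own uniform summand yields
$$
\|\nabla_\gamma\Delta\bar\Phi\|_\infty\le(2/\theta)^{q+1}w_\gamma w .
$$
Thus $\Delta\bar\Phi$ is Lipschitz for $\|\cdot\|_*$ with constant $(2/\theta)^{q+1}w$. By (A.9),
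$$
|\mathbb E\Delta\bar\Phi(X+y)-\mathbb E\Delta\bar\Phi(X')|\le CK\sqrt\eta\,\theta^{-q-1}w=CK\theta w.
$$
Together with (A.10), this proves (b). ∎
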